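# Smoothed Analysis of Locating Exact Fixed Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** A point that a map barely moves can be far from every point that it fixes. For Lipschitz maps in dimension $n\ge2$, no bounded number of evaluations suffices in the worst case to get close to an exact fixed point. We show that the smoothed model of Attias, Dagan, Daskalakis, Yao and Zampetakis removes this obstruction. In that model, degree-based bisection gets within distance $\varepsilon$ of an exact fixed point in expected time $2^{O(n)}\log(1/\varepsilon)$, a bound previously known for reaching residual $\varepsilon$. For $\alpha$-Hölder maps there is a sharp threshold: in fixed dimension the smoothed complexity is sublinear in $1/\varepsilon$ if $\alpha>1-1/n$, and infinite otherwise.

We also determine when a small residual is enough. For a Lipschitz map with a random shift, it guarantees a nearby fixed point once it is doubly exponentially small in $n$, and doubly exponential precision is necessary. For polynomial-time Lipschitz maps, smoothed location is NP-hard under randomized reductions and is solvable with a $\oplus\mathrm P$ oracle. For smooth maps, and for Nash equilibria under random action costs, it reduces to PPAD.

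## 1 Introduction

Let $F$ be a continuous self-map of the Euclidean unit ball $\mathcal B\subset\mathbb R^n$. There are two ways to approximate the fixed point promised by Brouwer's theorem. A *weak* approximation is a point whose residual $\|F(x)-x\|$ is small. A *strong* approximation is a point close to an exact fixed point. The second is what one needs when the coordinates of the solution, such as prices or mixed strategies, are the quantities of interest.

In the worst case the two tasks are far apart. Weak approximation is in PPAD. Strong approximation is FIXP-complete already for three-player games [EY10]. For black-box Lipschitz maps with $n\ge2$ its query complexity is infinite [Sik01], and a computable Lipschitz map need not have any computable fixed point (see [BLMP19]).

Attias, Dagan, Daskalakis, Yao and Zampetakis [ADD+25] studied weak approximation under smoothed analysis [ST04]. If each value $F(x)$ has bounded density, their cover-based search reaches residual $\varepsilon$ in expected time $2^{O(n)}\log(1/\varepsilon)$. It keeps a list of candidates and returns any one that survives. Some survivor is near a fixed point, but the search does not determine which. Since $F$ is only Lipschitz, Newton's method provides no certificate either.

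**Question 1.1.** Does bounded density make it possible to locate an exact fixed point? How much regularity does this require?

One could try to reuse a weak algorithm with a smaller tolerance.

**Question 1.2.** After a random perturbation, how small must a residual be to guarantee a nearby fixed point?

**This Work.** We answer both questions.

- **Bisection (Theorem 1.6).** In the smoothed model, an exact fixed point of a Lipschitz map can be located in time $2^{O(n)}\log(1/\varepsilon)$.
- **A sharp threshold (Theorem 1.7).** Smoothed location has finite complexity exactly for Hölder exponents above $1-1/n$.
- **Precision (Theorem 1.8, Corollary 1.9).** Turning weak approximation into strong approximation costs $2^{\Theta(n)}$ extra bits for Lipschitz maps, and polynomially many for smooth maps and games.
- **Hardness (Theorem 1.10).** For Lipschitz maps, smoothed location is NP-hard.

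### 1.1 Main Results

Throughout, $n\ge2$ and $0<\varepsilon\le1$. Norms are Euclidean unless marked otherwise, $|\cdot|$ denotes volume for sets, and $\Pi$ is the projection onto $\mathcal B$. The letter $\mathcal C$ stands for absolute constants. Except in Theorem 1.10, time counts arithmetic operations and evaluations of $F$.

**Definition 1.3 (Location).** A point *$\varepsilon$-locates* a fixed point of $F:\mathcal B\to\mathcal B$ if it lies within distance $\varepsilon$ of some $x^*$ with $F(x^*)=x^*$.

**Assumption 1.4 (Regularity).** For known $L$ and $\alpha\in(0,1]$, we have $\|F(x)-F(y)\|\le L\|x-y\|^\alpha$ on $\mathcal B$. We write $\Lambda=1+L$.

**Assumption 1.5 (Bounded density [ADD+25]).** The map $F:\mathcal B\to\mathcal B$ is random, and each value $F(x)$ has density at most $P_v$. We write $\sigma=(P_v|\mathcal B|)^{-1/n}\le1$.

The main example is the *shift model* $F=F_0+e$, where $e$ is independent of $F_0$ and has density at most $P_v$. It includes random affine perturbations, since a random linear term can be absorbed into $F_0$. If $e$ is uniform in a ball, then $\sigma$ is its radius.

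#### 1.1.1 Locating a Fixed Point

**Theorem 1.6 (Bisection).** *Suppose Assumptions 1.4 and 1.5 hold and $\gamma:=n\alpha-(n-1)>0$. Algorithm 1 is deterministic and uses only values of $F$. Whenever it halts, its output $\varepsilon$-locates a fixed point. Its expected running time is at most*
$$\frac{\mathcal C^n}{\gamma}\left(\frac{\Lambda}{\sigma\,\varepsilon^{1-\alpha}}\right)^{(n-1)/\alpha}\log\frac2\varepsilon .$$

For Lipschitz maps this is $\mathcal C^n(\Lambda/\sigma)^{n-1}\log(2/\varepsilon)$. The bound for weak approximation in [ADD+25, Theorem 1.13] has the same form with $(\Lambda/\sigma)^n$. Exponential dependence on $n$ is necessary even for the weak problem [Rub16, ADD+25].

The exponent of $1/\varepsilon$ in Theorem 1.6 rises to $1$ as $\alpha$ falls to $1-1/n$. At that point the complexity becomes infinite.

**Theorem 1.7 (Threshold).** *For every $n\ge2$ and $0<\alpha\le1-1/n$ there are $L,\sigma,\varepsilon>0$ with the following property. For every $T$ and every randomized algorithm making at most $T$ evaluations, there is a distribution satisfying Assumptions 1.4 and 1.5 on which the algorithm $\varepsilon$-locates a fixed point with probability at most $0.6$. If $\alpha<1-1/n$, the distribution can be taken to be a fixed map plus a shift uniform in $\sigma\mathcal B$.*

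#### 1.1.2 Small Residuals

Call $x\in\mathcal B$ *$(\delta,\varepsilon)$-spurious* if its residual is at most $\delta$ and it does not $\varepsilon$-locate a fixed point.

**Theorem 1.8 (Precision).** *Consider $L$-Lipschitz maps in the shift model, and let $0<p\le1$.*

*(a) If $\log_2(\varepsilon/\delta)\ge(\mathcal C\Lambda/\sigma)^{4n}p^{-4}$, then a $(\delta,\varepsilon)$-spurious point exists with probability at most $p$.*

*(b) Let $c=1/2688$, $L\ge2$ and $\sigma\le\min\{1/8,cL\}$, and let $e$ be uniform in $\sigma\mathcal B$. For some $F_0$, a $(\delta,1/8)$-spurious point exists with probability at least $p$, where $\log_2(1/\delta)=(cL/\sigma)^{n/2}p^{-1/2}$.*

For example, a $2$-Lipschitz map with noise of radius $10^{-4}$ can almost surely have a point of residual at most $2^{-2^n}$ that is far from all fixed points. Smoothness rules this out.

**Corollary 1.9 (Smooth maps and games).** *Each statement below holds with probability at least $1-p$.*

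*(a) In the shift model, suppose that $F_0$ is $L$-Lipschitz and has an $L_2$-Lipschitz Jacobian. Then there is no $(\delta,\varepsilon)$-spurious point, for a $\delta$ with*
$$\log(\varepsilon/\delta)=O\big(n\log(2\Lambda/\sigma)+\log((1+L_2)/p)\big).$$

*(b) Take a game with $d$ actions in total over all players. Subtract from each action's payoffs a random cost, where the cost vector has density at most $M^d$ with $M\ge1$. Assume that the payoffs lie in $[0,1]$ before and after the perturbation. Then every $\delta$-Nash equilibrium is within distance $\varepsilon$ of an exact one, for a $\delta$ with*
$$\log(1/\delta)=O\big(d\log(dM)+\log(1/(p\varepsilon))\big).$$

In both cases $\delta$ has polynomially many bits, so location reduces with high probability to a problem in PPAD. Without the random costs, three-player games can require exponentially many bits [EY10].

For the last result, an instance gives $n$ in unary and $L,\sigma,\varepsilon$ in binary. It also gives a program that evaluates an $L$-Lipschitz map $F_0$ to within $2^{-b}$, in time bounded by a fixed polynomial in $b$ and the input length. The solver can read a shift $e$, uniform in $\sigma\mathcal B$, to any precision. It must $\varepsilon$-locate a fixed point of $F_0+e$ with probability at least $2/3$. The weak version of this problem is in PPAD [EY10].

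**Theorem 1.10 (Complexity).** *This problem is solvable in polynomial time with a $\oplus\mathrm P$ oracle. It is NP-hard under randomized reductions, even for $n=3$, $\sigma=1/16$ and $\varepsilon=1/100$.*

**Remark 1.11 (Variational inequalities).** Let $F:\mathcal B\to\mathbb R^n$ be $L$-Lipschitz with $\|F\|\le L_0$, and put $R=1+L_0$. The map $z\mapsto(\Pi(Rz)+F(\Pi(Rz)))/R$ is a $(1+L)$-Lipschitz self-map of $\mathcal B$, and its density parameter is $\sigma/R$. Each of its fixed points $z$ gives an exact solution $\Pi(Rz)$ of the variational inequality for $F$. So Theorem 1.6 also locates such solutions.

**Remark 1.12 (What remains open).** The exponents $1/2$ and $4$ in Theorem 1.8 do not match. At $\alpha=1-1/n$ our hard distribution is not a shift model. The NP-hard instances have exponentially large $L$.

### 1.2 Proof Overview

**Bisection.** A cube of odd Brouwer degree contains a fixed point, and one of its children again has odd degree. To compute a degree, we refine the boundary of the cube until the displacement is certified to be nonzero on every piece. This never ends if a fixed point lies on the boundary.

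At scale $r$, a hyperplane has about $r^{-(n-1)}$ relevant pieces, and each fails the test with probability about $r^{n\alpha}$. The expected work is therefore summable over scales when $n\alpha>n-1$. Triangulating the pieces would cost a factor of about $n!$, so we compute degrees by linear algebra on a cubical complex instead.

**Small residuals.** A spurious point exists only if $e$ is close to the image of a small cube under $x\mapsto x-F_0(x)$ without lying in that image. For an affine map, such $e$ form a thin layer. A martingale argument gives a scale at which a Lipschitz map is nearly affine on average. The error must be $2^{-\Theta(n)}$, and finding such a scale may take $2^{\Theta(n)}$ halvings.

**Lower bounds.** A planar map with Lipschitz constant $O(J)$ can have a null image that is $2^{-J}$-dense in a square. Extra dimensions let us take $J$ exponentially large at a constant Lipschitz cost. A related construction postpones, for exponentially many scales, the decision whether a fixed point is present. Below the Hölder threshold, we place the fixed point arbitrarily close to a hyperplane and then widen the hyperplane into a slab.

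### 1.3 Further Related Work

Bisection by topological degree is classical [Kea79, ESS84]. The cost of computing a degree has been bounded in terms of an assumed lower bound for the map on the boundary [BS86], and adaptive procedures are known [FR15]. We contribute the smoothed analysis and a singly exponential implementation. The implementation uses acyclic carriers, as in computational homology [KMM04].

Anderson [And86] showed by compactness that, for each fixed map, sufficiently small residuals imply proximity. Theorem 1.8(a) is a quantitative Sard-type statement in the tradition of Dorronsoro [Dor85] and Jones [Jon88]. We take from that work the idea of finding a nearly affine scale by orthogonality, and we use only mean-square approximation in order to control the dependence on $n$.

The planar map in Section 4.1 is a finite-depth version of Kaufman's construction [Kau79]. The nested cubes in Section 4.3 follow Ponomarev's example [Pon71]. The exponent $1-1/n$ is known in analysis as the threshold for integrability of the degree of Hölder maps; see [Olb17].

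**Organization.** Section 2 analyzes bisection, Section 3 treats small residuals, and Section 4 proves the lower bounds.

## 2 Smoothed Analysis of the Bisection Method

### 2.1 The Algorithm

Define $f(z)=z-F(\Pi z)$ on $\mathbb R^n$. Its zeros are exactly the fixed points of $F$. With $\omega(r)=r+\min\{2,Lr^\alpha\}$, we have
$$\|f(z)-z\|\le1,\qquad \|f(z)-f(z')\|\le\omega(\|z-z'\|),\qquad \Pr[\|f(z)\|\le t]\le(t/\sigma)^n. \tag{1}$$

If $f$ has no zero on the boundary of a cube $Q$, the *parity* of $Q$ is the Brouwer degree $\deg(f,Q,0)$ modulo $2$. Parity is additive under subdivision, and a cube of parity $1$ contains a zero. The cube $Q_0=[-2,2]^n$ has parity $1$, by the first bound in (1) and the straight homotopy to the identity.

A dyadic subcube of $Q_0$ at level $k$ has diameter $r_k=4\sqrt n\,2^{-k}$. We call its facets *level-$k$ patches*. Such a patch $S$, with center $c_S$, is *clear* if $\|f(c_S)\|>2\omega(r_k)$. On a clear patch, $f$ is nonzero and makes an angle of at most $30^\circ$ with $f(c_S)$.

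> **Algorithm 1: Bisection.**
>
> 1. Set $Q=Q_0$.
> 2. While $\operatorname{diam}Q>\varepsilon$, run Parity on all $2^n$ children of $Q$, and replace $Q$ by the first child of parity $1$.
> 3. Return the projection onto $\mathcal B$ of the center of $Q$.
>
> **Parity$(Q)$.** Test the $2n$ facets of $Q$. Whenever a tested patch is unclear, test its $2^{n-1}$ children. When clear patches cover $\partial Q$, compute the parity by Lemma 2.1.

Every cube selected in step 2 contains a zero, so any output is correct.

### 2.2 Computing a Parity

**Lemma 2.1.** *If Parity$(Q)$ tests $N<\infty$ patches, the parity of $Q$ can be computed in time $\mathcal C^nN$.*

*Proof.* We build a cell complex on $\partial Q$ and a chain map from it into a fixed grid.

*The source complex.* Consider the faces, of all dimensions, of the tested patches. Call a face of positive dimension *split* if it is a face of an unclear tested patch. The relative interiors of two dyadic faces are disjoint or nested. If a finer face meets the relative interior of a level-$k$ face $\tau$ of positive dimension, then $\tau$ is a face of the finer patch's level-$k$ ancestor, and so is split. It follows that the vertices and the unsplit faces form a regular cell decomposition of $\partial Q$. Every tested patch is a union of its cells.

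*The target complex.* Use the cubical grid of side $h=1/(10\lceil\sqrt n\rceil)$. By a volume bound, it has at most $\mathcal C^n$ faces in $2\mathcal B$. For $y\in\mathbb R^n$, let $[y]$ be the convex hull of the grid points nearest to $y$. This is a grid face, and all its points are within $1/20$ of $y$. For a nonempty polytope $K$, put $X(K)=\bigcup_{y\in K}[y]$.

The complex $X(K)$ is acyclic. Indeed, the compact polyhedron $\{(y,x):y\in K,\ x\in[y]\}$ projects onto both $K$ and $X(K)$ with nonempty convex fibers. By the Vietoris–Begle theorem, both projections induce isomorphisms in homology.

*The chain map.* For each source vertex $v$, let $u(v)$ be a grid point nearest to $f(v)/\|f(v)\|$. For a face $\tau$, let $K_\tau$ be the convex hull of the points $u(v)$ over all source vertices $v\in\tau$. We define a chain $\varphi(\tau)$ in $X(K_\tau)$ over $\mathbb F_2$. We proceed from the finest level to the coarsest, and by increasing dimension within a level.

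- For a vertex, put $\varphi(v)=u(v)$.
- For a split face, add the chains of its children.
- For any other face, solve the linear system $\partial\varphi(\tau)=\varphi(\partial\tau)$ in $X(K_\tau)$. Acyclicity guarantees a solution.

For a cell $\tau$, let $H_\tau$ be the intersection of the half-spaces $\{y:\langle y,f(c_S)\rangle>0\}$ over the clear tested patches $S\supseteq\tau$. These sets are convex, omit $0$, and grow with $\tau$. We have $f(\tau)\subset H_\tau$. Also $X(K_\tau)\subset H_\tau$, since its points have inner product at least $\sqrt3/2-1/10>3/4$ with each unit vector $f(c_S)/\|f(c_S)\|$.

By the acyclic carrier theorem, $f$ and $\varphi$ send the fundamental cycle of $\partial Q$ to the same class in $H_{n-1}(\mathbb R^n\setminus\{0\};\mathbb F_2)$. The cycle $\varphi(\partial Q)$ avoids $\frac34\mathcal B$. So the parity of $Q$ is the number, modulo $2$, of faces of this cycle crossed by an axis-parallel ray from $(h/2,\dots,h/2)$.

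*Time.* There are at most $3^nN$ source faces. Shared faces are identified through pointers between neighboring patches of the same level, which children obtain from their parents. Each $K_\tau$ is generated by at most $\mathcal C^n$ grid points, collected from the children of $\tau$ if it is split and from its facets otherwise. Membership of a grid face in $X(K_\tau)$ is a rational linear program of size $\mathcal C^n$. The linear systems also have size $\mathcal C^n$. ∎

### 2.3 Runtime Analysis

**Lemma 2.2.** *Let $\gamma>0$ and $k\ge j$. The expected number of unclear level-$k$ patches lying in the hyperplanes of the level-$j$ grid is at most $\mathcal C^n(\Lambda/\sigma)^nr_k^\gamma/r_j$.*

*Proof.* By (1), an unclear patch lies in the ball of radius $5+3r_k$. Each patch has area $(r_k/\sqrt n)^{n-1}$, and the unit ball of $\mathbb R^{n-1}$ has volume at most $(\mathcal C/\sqrt n)^{n-1}$. So each hyperplane contains a deterministic set of at most $\mathcal C^n\max\{1,r_k^{1-n}\}$ patches that can be unclear.

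If $r_k\le1$, each of them is unclear with probability at most $(2\Lambda r_k^\alpha/\sigma)^n$. The expected count per hyperplane is then at most $\mathcal C^n(\Lambda/\sigma)^nr_k^\gamma$. If $r_k>1$, this bound follows from the deterministic count. Finally, there are $n(2^j+1)\le\mathcal C^n/r_j$ hyperplanes. ∎

*Proof of Theorem 1.6.* Let $U_{j,k}$ count the unclear level-$k$ patches tested in the $2^n$ calls to Parity at level $j$. Put $t=2^{k-j}$.

The boundary of one cube has $2nt^{n-1}$ such patches, so $U_{j,k}\le\mathcal C^nt^{n-1}$. Lemma 2.2 counts patches on the whole grid, so it applies even though the cubes are chosen adaptively. Hence
$$\mathbb E\,U_{j,k}\le\mathcal C^n\min\{t^{n-1},\,M_jt^{-\gamma}\},\qquad M_j=\big(\Lambda r_j^{\alpha-1}/\sigma\big)^n .$$
The two terms agree when $t^{n\alpha}=M_j$. Summing a geometric series on each side of this point gives
$$\sum_{k\ge j}\mathbb E\,U_{j,k}\le\frac{\mathcal C^n}{\gamma}M_j^{(n-1)/(n\alpha)}.$$
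In particular, every call halts almost surely.

The calls at level $j$ test at most $\mathcal C^n(1+\sum_kU_{j,k})$ patches. There are $O(\log(2n/\varepsilon))$ levels, each with $r_j\ge\varepsilon/2$. Lemma 2.1 now gives the stated bound. ∎

*Proof of the upper bound in Theorem 1.10.* Let $j$ be the last level of Algorithm 1. By Lemma 2.2 with $\alpha=1$, there is a polynomially bounded $k$ such that, with probability at least $2/3$, every level-$k$ patch on the level-$j$ grid is clear. This grid contains the boundary of every cube examined.

On this event, round the values of $f$ at level-$k$ vertices to within $r_k/2$, and interpolate them on the standard triangulation. On each cube boundary, the interpolant is homotopic to $f$ in $\mathbb R^n\setminus\{0\}$. The parity of the cube is therefore the number, modulo $2$, of boundary simplices whose image meets a fixed ray, with ties broken by lexicographic perturbation of the ray. Each simplex can be tested in polynomial time, so this is one $\oplus\mathrm P$ query.

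The same holds for any box with boundary in the level-$j$ grid. Halving one coordinate at a time finds a level-$j$ cube of parity $1$ with $nj$ queries. ∎

## 3 Smoothed Analysis of Small Residuals

In this section $f:\mathbb R^n\to\mathbb R^n$ is a fixed $\Lambda$-Lipschitz map. For a closed cube $Q$, define the *collar*
$$\mathrm{Col}_\delta(Q)=\{y\notin f(Q):\operatorname{dist}(y,f(Q))\le\delta\}.$$

### 3.1 Bounding the Collar

**Lemma 3.1.** *Let $Q$ have side $t$, let $A$ be a $\Lambda$-Lipschitz affine map, and let $0<\eta\le1/2$. Put $s=\eta\Lambda t$ and $W=\{x\in Q:\|f(x)-A(x)\|>s/2\}$. If $\delta\le s$, then*
$$|\mathrm{Col}_\delta(Q)|\le(\mathcal C\Lambda)^n\big(\eta|Q|+|W|\big).$$

*Proof.* The image under $A$ of a facet is a parallelotope with $n-1$ generators of length at most $\Lambda t$. By Steiner's formula, its $2s$-neighborhood has volume at most $4s(\Lambda t+4s)^{n-1}$. So the points within $2s$ of $A(\partial Q)$ contribute at most $(\mathcal C\Lambda)^n\eta|Q|$.

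Let $y$ be any other point of the collar. Put $g=f-A$, which is $2\Lambda$-Lipschitz. Note that $A(Q)=A(\partial Q)$ if $A$ is singular.

*Case 1: $y\notin A(Q)$.* Then $\operatorname{dist}(y,A(Q))>2s$, so $y$ is within $s$ of $f(x)$ for some $x\in Q$ with $\|g(x)\|>s$. Choose a maximal $\eta t/2$-separated subset of $\{x\in Q:\|g(x)\|>s\}$.

The open balls of radius $\eta t/4$ around the chosen points are disjoint. At least a $2^{-n}$ fraction of each ball lies in $Q$, and that part lies in $W$. Also, $y$ is within $2s$ of the image of a chosen point. Comparing radii, such $y$ occupy volume at most $(16\Lambda)^n|W|$.

*Case 2: $y\in A(Q)$.* Then $A$ is invertible, and $A(Q)$ contains the ball of radius $2s$ around $y$. Let $\tilde g(x)$ be the projection of $g(x)$ onto $s\mathcal B$. The map $x\mapsto A^{-1}(y-\tilde g(x))$ sends $Q$ into itself. Brouwer's theorem gives $x\in Q$ with $A(x)+\tilde g(x)=y$.

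Since $y\notin f(Q)$, we have $\tilde g(x)\ne g(x)$, and so $x\in W$. The map $A+\tilde g$ is $3\Lambda$-Lipschitz, so such $y$ occupy volume at most $(3\Lambda)^n|W|$. ∎

### 3.2 Finding a Nearly Affine Scale

**Lemma 3.2.** *Let $\Omega$ be a finite union of grid cubes of side $t_0$, and let $0<\eta\le1/2$. There are a dyadic subdivision of $\Omega$ into cubes $Q$ of a common side $t\ge t_02^{-2\eta^{-4}}$, and $\Lambda$-Lipschitz affine maps $A_Q$, such that*
$$\sum_Q\int_Q\|f-A_Q\|^2\le34n^2\Lambda^2t^2\eta^3|\Omega|.$$

*Proof.* The Jacobian of $f$ exists almost everywhere. Let $D_j$ be its average on each cube of side $t_02^{-j}$. These matrices form a martingale, and their squared Frobenius norm is at most $n\Lambda^2$.

Put $m=\lceil1/\eta\rceil$, so that $4^{-m}\le\eta^3$. Consider $\lceil\eta^{-3}\rceil$ consecutive blocks of $m$ levels. The increments over these blocks are orthogonal, so some $j\le2\eta^{-4}$ satisfies
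$$\int_\Omega\|D_{j+m}-D_j\|_F^2\le n\Lambda^2\eta^3|\Omega|. \tag{2}$$

Let $t=t_02^{-j}$. On a level-$j$ cube $Q$, let $A_Q$ have linear part $D_j$ and the same mean as $f$. Put $g=f-A_Q$, and let $\Delta_i$ be column $i$ of $D_{j+m}-D_j$.

Consider a subcube of side $t'=t2^{-m}$. The averages of $g$ over its two facets normal to axis $i$ differ by exactly $t'\Delta_i$. Every value of $g$ in the subcube is within $2\Lambda t'\sqrt n$ of both averages. Telescoping along a segment $\ell$ that crosses $Q$ in direction $i$ gives
$$\operatorname{diam}g(\ell)\le\int_\ell\|\Delta_i\|+4\Lambda t'\sqrt n .$$

By the Efron–Stein inequality, the variance of $g$ on $Q$ is at most the sum over $i$ of its mean variance along these segments. With Cauchy–Schwarz this yields
$$\int_Q\|g\|^2\le2t^2\int_Q\|D_{j+m}-D_j\|_F^2+32n^2\Lambda^2t^24^{-m}|Q|.$$
Sum over $Q$ and apply (2). ∎

### 3.3 Final Analysis

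*Proof of Theorem 1.8(a).* Condition on $F_0$ and let $f(z)=z-F_0(\Pi z)$. The fixed points are the solutions of $f(z)=e$. Let $\Omega$ be the union of the grid cubes of side $t_0=\varepsilon/\sqrt n$ that meet $\mathcal B$. Then $|\Omega|\le2^n|\mathcal B|$.

Apply Lemma 3.2. The resulting cubes have diameter at most $\varepsilon$, so a $(\delta,\varepsilon)$-spurious point in $Q$ forces $e\in\mathrm{Col}_\delta(Q)$. By Chebyshev's inequality, the sets $W$ of Lemma 3.1 have total volume at most $136n^2\eta|\Omega|$. Thus, if $\delta\le\eta\Lambda t$,
$$\Pr[\text{a spurious point exists}]\le P_v\sum_Q|\mathrm{Col}_\delta(Q)|\le(\mathcal C\Lambda/\sigma)^n\eta .$$

Take $\eta=p(\mathcal C\Lambda/\sigma)^{-n}$. The condition on $\delta$ holds once $\log_2(\varepsilon/\delta)\ge2\eta^{-4}+\log_2(\sqrt n/\eta)$. Enlarging $\mathcal C$ gives the statement. ∎

*Proof of Corollary 1.9.* (a) Use the same $f$, with cubes of side $t=\min\{\varepsilon/\sqrt n,\ \eta/(n(1+L_2))\}$. On a cube inside $\mathcal B$, let $A$ be the first-order Taylor approximation at the center. Then $W$ is empty. The cubes meeting $\partial\mathcal B$ have total volume at most $\mathcal C^nt|\mathcal B|$. On those cubes take $A$ constant and use $|W|\le|Q|$.

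With $\delta=\eta t$, Lemma 3.1 bounds the failure probability by $(\mathcal C\Lambda/\sigma)^n\eta$. Choose $\eta$ as before.

(b) Let $\bar U(x)\in\mathbb R^d$ list the unperturbed payoffs of all actions against the mixed profile $x$. The perturbed vector is $U(x)=\bar U(x)+e$, where $-e$ is the cost vector. Let $P$ be the projection onto the product of the strategy simplices, and put
$$f(z)=z-Pz-\bar U(Pz).$$
This map is $d^{O(1)}$-Lipschitz. If $f(z)=e$, then $Pz$ is an exact equilibrium.

Let $x$ be a $\delta$-Nash equilibrium, and set $z=x+U(x)\in[0,2]^d$. The projection inequality gives
$$\|Pz-x\|^2\le\langle U(x),Pz-x\rangle\le d\delta .$$
Hence $\|f(z)-e\|\le d^{O(1)}\sqrt\delta$.

Tile $[0,2]^d$ by cubes of side $t$. The projection $P$ is affine between $2^{O(d)}$ hyperplanes, and the cubes meeting these hyperplanes have total volume $2^{O(d)}t$. On every other cube, the second derivatives of $f$ are bounded by $d^{O(1)}$. So we can take $t=\min\{\eta,\varepsilon\}/d^{O(1)}$ such that $W$ is empty on those cubes and every cube has diameter at most $\varepsilon/2$.

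By Lemma 3.1, $e$ lies in a collar of width $\eta t$ with probability at most $d^{O(d)}M^d\eta$. Choose $\eta$ to make this at most $p$, and take $\sqrt\delta=\eta t/d^{O(1)}$. Outside the collars, the cube containing $z$ also contains a solution $z^*$ of $f(z^*)=e$. Then $\|Pz^*-x\|\le\varepsilon/2+\sqrt{d\delta}\le\varepsilon$. ∎

## 4 Lower Bounds

### 4.1 Proof of Theorem 1.8(b)

**Lemma 4.1.** *For each integer $J\ge2$ there is a $6J$-Lipschitz map $\kappa_J:\mathbb R^2\to[-1,1]^2$ whose derivative has rank at most one almost everywhere. Every point of $[-1,1]^2$ is within $\sqrt2\,2^{-J}$ of $\kappa_J([-1,1]^2)$.*

*Proof.* Set $\kappa_J=0$ outside $(-1,1)^2$. At depth $j$, each source square has half-side $s_j=2^{-j}(1-1/J)^j$ and is paired with a dyadic target square of half-side $2^{-j}$. The boundary of the source square maps to the center of its target. At depth $0$, both squares are $[-1,1]^2$.

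Split both squares into quadrants. Shrink each source quadrant about its center by the factor $1-1/J$, and pair it with the corresponding target quadrant. Across the resulting frame, let $\kappa_J$ move from the old target center to the new one, linearly in the $\ell_\infty$ distance. At depth $J$, make the map constant on each source square.

A frame has width $s_j/(2J)$, and the image crosses a segment of length $2^{-j}/\sqrt2$. Since $s_j\ge2^{-j}/4$, the Lipschitz constant is less than $6J$. The image is a finite union of segments and contains all target centers of depth $J$. ∎

*Proof of Theorem 1.8(b).* Let $R=L/672$, so that $R\ge4\sigma$. The ball of radius $R$ in $\mathbb R^{n-2}$ contains $N\ge(R/4\sigma)^{n-2}$ points $v_i$ at mutual distance at least $4\sigma$. For $n=2$ take $N=1$.

Put $m=\lfloor\sqrt N\rfloor$. Split the square $S=[-\sigma\sqrt p,\sigma\sqrt p]^2$ into $m^2$ squares of half-side $a=\sigma\sqrt p/m$, with centers $q_i$. For $i\le m^2$, define $w(z)=(q_i,z-v_i)\in\mathbb R^n$ on the ball $v_i+\sigma\mathcal B_{n-2}$.

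These values have norm at most $2\sigma$, and the balls are at least $2\sigma$ apart. So $w$ is $2$-Lipschitz. By Kirszbraun's theorem followed by a projection, it extends to a $2$-Lipschitz map $\mathbb R^{n-2}\to2\sigma\mathcal B$.

With $J=\lceil R/a\rceil$, put
$$h(u,z)=w(z)+\big(a\,\kappa_J(u/R),\,0\big),\qquad (u,z)\in\mathbb R^2\times\mathbb R^{n-2}.$$
Then $h$ is $14$-Lipschitz and $\|h\|\le4\sigma$. The first two columns of its Jacobian are linearly dependent almost everywhere. By the area formula, the image of $h$ is null.

Now let $e=(e',e'')\in\sigma\mathcal B$ with $e'\in S$. Choose the square $i$ containing $e'$ and set $z=v_i+e''$. Lemma 4.1 gives $u\in[-R,R]^2$ with $\|h(u,z)-e\|\le2^{-J}$. Here $\|(u,z)\|\le3R$. The event $e'\in S$ has probability at least $p$, because the density of $e'$ is radially nonincreasing and supported in a disc of radius $\sigma$.

Let $\Pi'$ be the projection onto $\frac14\mathcal B$, and set
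$$F_0(x)=\Pi'x-h(24Rx).$$
Its Lipschitz constant is at most $1+336R\le L$, and $\|F_0+e\|\le\frac14+5\sigma\le1$. On $\frac14\mathcal B$ we have $F(x)-x=e-h(24Rx)$.

So almost surely $\frac14\mathcal B$ contains no fixed point, while with probability at least $p$ some point of $\frac18\mathcal B$ has residual at most $2^{-J}$. Finally,
$$J\ge\frac{R\sqrt N}{2\sigma\sqrt p}\ge\Big(\frac R{4\sigma}\Big)^{n/2}p^{-1/2}=\Big(\frac{cL}\sigma\Big)^{n/2}p^{-1/2}.\qquad∎$$

### 4.2 Proof of the Hardness in Theorem 1.10

Let $D=[-1,1]^2$ and $Q=D\times[-1,1]$. Identify $\partial D$ with $\mathbb R/\mathbb Z$ at constant speed. For a map $w:\partial D\to\partial D$, let $\bar w:D\to D$ be its radial extension, and put $S_w=\bar w\times\mathrm{id}$. This map sends $\partial Q$ into itself.

The next lemma fills the cube in a way that depends on the degree of $w$. The filling can be evaluated efficiently even when that degree is hard to compute.

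**Lemma 4.2.** *Let $w$ be $2^{O(m)}$-Lipschitz and given by a polynomial-time program. One can efficiently construct a polynomial-time program for a $2^{O(m)}$-Lipschitz map $E_w:Q\to Q$ that equals $S_w$ on $\partial Q$ and has a null image if $\deg w=0$.*

*Proof.* Let $J=2^m$. The cyclic permutation $\rho$ of the three coordinates is a rotation. Join the identity to $\rho$ by rotations about its axis. Transporting these rotations to $\partial Q$ by radial projection gives maps $\rho_s$ for $0\le s\le1$.

*One level.* On the frame $1-1/J\le\|x\|_\infty\le1$, define
$$E_w(x)=\rho_sS_w\rho_s^{-1}\big(x/\|x\|_\infty\big),\qquad s=J(1-\|x\|_\infty).$$
These values lie in $\partial Q$. Rescale the inner cube to $Q$, and permute both source and target coordinates by $\rho^{-1}$. The boundary values are again $S_w$.

Cut source and target in half along the new third coordinate, and use $S_w$ on the cut. Identify each half affinely with $Q$. Since $S_w$ is the identity in the third coordinate, each half again has boundary values $S_w$. Repeat the construction in each half, to depth $J$.

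*The last level.* If $\deg w\ne0$, fill each remaining box with $S_w$. If $\deg w=0$, then $w$ has a real-valued lift. Extending the lift radially gives an extension $w^0:D\to\partial D$ of $w$.

On $\frac12\le\|x\|_\infty\le1$, interpolate linearly from $S_w$ on the outside to $w^0\times\mathrm{id}$ on the inside, both evaluated at $x/\|x\|_\infty$. The two maps agree on the side faces and preserve the top and bottom faces, so the interpolation stays in $\partial Q$. On the inner cube use $(w^0\times\mathrm{id})(2x)$.

Thus, if $\deg w=0$, the whole image lies in the boundaries of finitely many target boxes.

*Regularity and evaluation.* The cutting axis cycles through the three coordinates, and $(1-1/J)^J\ge1/4$. So at depth $j$ all sides of both source and target boxes are $\Theta(2^{-j/3})$. The map $E_w$ is continuous, and each piece has Lipschitz constant $O(J(1+\operatorname{Lip}w))=2^{O(m)}$.

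To evaluate $E_w(x)$ to $b$ bits, follow $x$ through at most $O(b)$ levels. If it reaches a frame, use the formula there. If it is still inside a box after these levels, return the center of the target box. The last level is reached only when $b=\Omega(2^m)$. In that case the degree and the lift of $w$ can be computed by exhaustive sampling in time $2^{O(m)}\mathrm{poly}(b)=\mathrm{poly}(b)$, up to a polynomial factor in the program length. ∎

*Proof of hardness.* By Valiant and Vazirani [VV86], it suffices to decide whether a formula $\phi$ on $m$ variables has $d=0$ or $d=1$ satisfying assignments, given that one of these holds.

Let $D_\pm\subset D$ be the squares of half-side $1/4$ centered at $(\pm1/2,0)$. On the closure of $D\setminus(D_+\cup D_-)$, define a map $\vartheta$ to $\partial D=\mathbb R/\mathbb Z$ as follows. Start with the radial projection from $(-1/2,0)$. Divide the square $[-1/4,1/4]^2$, which joins $D_-$ to $D_+$, into $2^m$ horizontal lanes indexed by the assignments. In lane $i$, subtract a term that grows linearly from $0$ at the bottom to $\phi(i)\in\{0,1\}$ at the top.

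Modulo $1$, this term vanishes on the horizontal lane borders. So $\vartheta$ is continuous and $2^{O(m)}$-Lipschitz, and evaluating it needs only one value of $\phi$. It is the identity on $\partial D$. Its restrictions $w_-$ and $w_+$ to $\partial D_-$ and $\partial D_+$ have degrees $1-d$ and $d$.

Define $f:Q\to Q$ to be $E_{w_\pm}$ on $D_\pm\times[-1,1]$, after rescaling $D_\pm$ to $D$, and $\vartheta\times\mathrm{id}$ elsewhere. It fixes the side faces pointwise and preserves the top and bottom faces. For $s=\|x\|_\infty\in[1,2]$, extend it by
$$f(x)=s\big[(2-s)f(x/s)+(s-1)x/s\big],$$
and let it be the identity outside $2Q$. The bracket lies in $\partial Q$, so the extension takes no value in the interior of $Q$.

By Lemma 4.2, for almost every $y\in Q$, all solutions of $f(x)=y$ lie over $D_-$ if $d=0$ and over $D_+$ if $d=1$.

Set $F_0(x)=x-f(16x)/16$, which has norm less than $1/2$. The fixed points of $F_0+e$ solve $f(16x)=16e$, and $16e\in Q$. Almost surely they all have $x_1\le-1/64$ if $d=0$, and they all have $x_1\ge1/64$ if $d=1$. Locating one within distance $1/100$ determines $d$. ∎

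### 4.3 Proof of Theorem 1.7

Now let $Q=[-1,1]^n$. We use the following standard fact for $n\ge2$. Given two equally long lists of disjoint closed cubes in the interior of $Q$, there is a diffeomorphism of $Q$ that is the identity near $\partial Q$ and maps each cube of the first list onto its partner by a homothety or translation. To obtain it, shrink the cubes, move them along paths that avoid one another, enlarge them, and apply isotopy extension.

We also use a Lipschitz map that collapses a slab. Writing $x=(x',x_n)$, put
$$\theta(x)=\big(x',\ \operatorname{sign}(x_n)(|x_n|-\chi(x))_+\big),\qquad \chi(x)=\min\{1,(3-\|x\|_\infty)_+\}.$$
It is the identity outside $3Q$ and maps $3Q$ into itself. If $\theta(x)\in Q$, then $x\in2Q$ and $\chi(x)=1$. Hence, for $\beta=\pm1$,
$$\theta(x)\in Q\ \text{ and }\ \beta\,\theta(x)_n>0\quad\Longrightarrow\quad\beta x_n>1. \tag{3}$$
Throughout, $\varepsilon=1/(12\sqrt n)$ and $J=20T$.

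**The shift model, for $\alpha<1-1/n$.** Choose an integer $k\ge2$ so large that $\rho=\frac14k^{-n/(n-1)}$ satisfies $k\rho^\alpha>1$. Tile $Q$ by $K=k^n$ cubes of half-side $1/k$. In the interior of $Q$, place $K$ disjoint *source cubes* of half-side $\rho$, all centered on $\{x_n=0\}$. They fit by the choice of $\rho$.

For each bijection $\pi$ from source cubes to tiles, there is a Lipschitz map $\psi_\pi:Q\to Q$ with three properties:

- it fixes $\partial Q$ pointwise;
- it maps each source cube onto its tile by a homothety;
- it maps everything else into the tile boundaries.

To construct it, first use the fact above to send each source cube to the concentric half-size copy of its tile. Then apply $y\mapsto2y/\max\{1,2\|y\|_\infty\}$ in the normalized coordinates of each tile. In the same way we obtain terminal maps $\psi_\beta$, for $\beta=\pm1$, using the single tile $Q$ and one source cube inside $\{\beta x_n>0\}$.

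Build a random map $H$ as follows. Start with $\psi_\pi$ for a uniform $\pi$. On every source cube, replace the homothety by a rescaled copy of $\psi_{\pi'}$, with an independent uniform label $\pi'$. Continue recursively. On the cubes of depth $J$, use terminal maps with independent uniform signs as labels. Let $H$ be the identity outside $Q$.

The change made at depth $j$ has supremum norm $O(k^{-j})$ and Lipschitz constant $O((k\rho)^{-j})$. Its $\alpha$-Hölder seminorm is therefore $O((k\rho^\alpha)^{-j})$, with constants depending only on $n$ and $k$. These terms are summable, so the Hölder constant of $H$ on $3Q$ is bounded independently of $J$.

Set
$$F_0(x)=x-\varepsilon H(\theta(x/\varepsilon)),$$
and let $e$ be uniform in $\sigma\mathcal B$ with $\sigma=\varepsilon$. Then $\|F_0\|\le1/2$, and Assumptions 1.4 and 1.5 hold with parameters independent of $T$.

Almost surely, $e/\varepsilon$ avoids all tile boundaries. It then determines a nested sequence of tiles, and hence a chain $Q=Q^{(0)}\supset\dots\supset Q^{(J)}$ of source cubes. Its preimage under $H$ lies in $Q^{(J)}$, on the side of $\{x_n=0\}$ given by that cube's sign $\beta$. By (3), every fixed point has $\beta x_n>\varepsilon$. A successful output therefore determines $\beta$.

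Give the algorithm $e$. After each query $x$, also reveal the labels of all cubes containing $\theta(x/\varepsilon)$. These labels determine the answer to the query.

Given the revealed labels, the first unrevealed cube of the chain is known. Each later cube is an independent uniform child of its predecessor. So a query reveals, in expectation, at most $\sum_{i\ge0}K^{-i}\le2$ new labels on the chain. After $T$ queries, $\beta$ has been revealed with probability at most $2T/J=0.1$. Otherwise it is still uniform.

The success probability is thus at most $0.6$. Averaging over the labels gives a fixed $F_0$ with this property.

**The endpoint $\alpha=1-1/n$.** Take two disjoint cubes $Q_1,Q_2$ of half-side $1/4$ in the interior of $Q$, centered on $\{x_n=0\}$. Let $\psi_i$ be a diffeomorphism of $Q$ that is the identity near $\partial Q$ and translates $Q_i$ onto $\frac14Q$.

Build $H$ by choosing $i$ uniformly, using $\psi_i$, and recursing only inside $Q_i$. At depth $J$, choose a uniform sign $\beta$, and use a diffeomorphism that is the identity near the boundary and sends $(0,\dots,0,\beta/2)$ to $0$. Extend $H$ by the identity.

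Source and target have the same scale at every depth. So $H$ is bi-Lipschitz with constants independent of $J$. Its unique zero $z^*$ satisfies $\beta z^*_n>0$.

Let $P(z)=\|z\|^{\alpha-1}z$, which is $\alpha$-Hölder, and put $g(x)=P\big(\varepsilon H(\theta(x/\varepsilon))\big)$. Take independent vectors $b$ uniform in $\frac1{100}\mathcal B$ and $\xi$ uniform in $\frac12\mathcal B$. Set
$$F(x)=x-\tfrac14\big(g(x-b)+\|g(x-b)\|\,\xi\big).$$
This map is $\alpha$-Hölder with a constant independent of $J$.

The subtracted vector has norm less than $1/2$. If $\|x\|\ge1/2$, then $g(x-b)=P(x-b)$, so this vector makes an angle of less than $60^\circ$ with $x$. These two facts imply that $F$ maps $\mathcal B$ into itself.

We next check the density, writing $C_n$ for constants that depend only on $n$. Fix $x$ and $H$. Since $\theta$ preserves the first $n-1$ coordinates, the event $\|g(x-b)\|\le t$ confines those coordinates of $b$ to a ball of radius $C_nt^{1/\alpha}$. Therefore
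$$\Pr[\|g(x-b)\|\le t]\le C_nt^{(n-1)/\alpha}=C_nt^n .$$

Write $g=g(x-b)$. Given $b$, the vector $g+\|g\|\xi$ is uniform in a ball of radius $\|g\|/2$. That ball contains a point $y\ne0$ only if $\frac23\|y\|\le\|g\|\le2\|y\|$. So the density at $y$ is at most
$$C_n\|y\|^{-n}\Pr\big[\|g\|\le2\|y\|\big]\le C_n ,$$
and Assumption 1.5 holds with $\sigma$ independent of $J$.

The fixed points of $F$ are the zeros of $g(x-b)$. By (3), they satisfy $\beta(x_n-b_n)>\varepsilon$. Give the algorithm $b$ and $\xi$. The revealing argument above, now with $K=2$, again bounds its success probability by $0.6$. ∎
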